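# Learning Partially Defined Theories in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A partially defined theory of size $s$ is a pair of DNFs, each with at most $s$ terms, such that every term of the first conflicts with every term of the second. Terms of the same DNF may overlap arbitrarily, and most of the Boolean cube may be covered by neither DNF. We consider data drawn from an arbitrary unknown distribution whose true points are covered by the first DNF and whose false points are covered by the second. We show that such data in $n$ variables are PAC-learnable from random examples, to any fixed accuracy, in time $\exp(2^{O(\sqrt{\log s})}\log^2 n)$. The classifier produced need not be a theory. For polynomial $s$ the time is $2^{n^{o(1)}}$, while the best earlier bound known to us is the bound $2^{\tilde O(n^{1/3})}$ for general DNFs. The proof constructs, from the unlabeled points alone, a small family of subsets of the data. For every theory of size $s$ explaining the data, this family contains a large set lying almost entirely in one class. We also show that linear separation in a fixed feature space cannot achieve this running time.

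# 1 Introduction

Logical analysis of data (LAD) classifies observations by means of positive and negative patterns [7]. Ideally every observation is covered by a pattern of its own class, and a positive and a negative pattern never apply together. Classifiers justified in this way on the whole Boolean cube are the bi-theories of [4].

Ekin, Hammer and Kogan [10] argued that a model should not have to classify the whole cube, since many Boolean vectors cannot occur as observations. They introduced *partially defined theories*, in which a positive and a negative DNF are mutually orthogonal but may leave points uncovered. They studied such theories under convexity assumptions. For fully defined functions they also proved that $k$-convexity with $k>n/2-1$ implies PAC-learnability. This leads to a more basic question. If the data have a short partially defined theory, convex or not, how hard is it to predict them?

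When the two DNFs cover the cube, the function has a decision tree of quasi-polynomial size, and Ehrenfeucht and Haussler [9] learn it in quasi-polynomial time. Their argument uses the fact that one of the DNFs covers half of the cube and so contains a short term. A partially defined theory need not have any short term. To our knowledge, the best method available for it has been to disregard the negative DNF and apply the DNF algorithm of Klivans and Servedio [12]. For polynomial size this takes time $2^{\tilde O(n^{1/3})}$.

In this paper we lower the exponent from $1/3$ to $o(1)$. Data explained by a partially defined theory of size $s$ can be learned, under every distribution and to any fixed accuracy, in time $\exp(2^{O(\sqrt{\log s})}\log^2 n)$. This is $2^{n^{o(1)}}$ for all $s=n^{o(\log n)}$. We assume nothing about convexity, the degrees of the terms, or the number of terms of one class that cover a point. The result extends to patterns that do not conflict, provided that each positive and each negative pattern together contain a short infeasible combination of literals. The learner predicts well, but it does not recover the theory.

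The algorithms of [9] and [12] both produce linear separators in a feature space chosen in advance. Using a theorem of Chattopadhyay and Mande [6], we show that for partially defined theories of linear size such a space must have dimension $2^{n^{\Omega(1)}}$.

Our algorithm instead repeatedly removes a large, nearly homogeneous part of the data. This scheme goes back to Rivest [15]. Regions depending on the data have recently been used for other learning problems in [1, 8], and Patel [14] showed that such methods can outperform every fixed feature space. We also use the standard multiplicative-weights method of imitating an unknown distribution (see e.g. [18]). The main new ingredient is the potential function of Section 4, which turns the single conflict between two opposite terms into measurable progress.

# 2 Basic Concepts

Throughout, $n,s\ge2$, $B=\{0,1\}$, and $\log$ is the binary logarithm. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

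## 2.1 Partially defined theories

A *term* is a conjunction of literals on distinct variables, and its *degree* is the number of these literals. A *subterm* is obtained by deleting literals, and the empty term covers every point. Two terms *conflict* if some variable is complemented in one of them and uncomplemented in the other.

**Definition 2.1** *A* partially defined theory (pdt) of size $s$ *is a pair $(\Phi_1,\Phi_0)$ of DNFs on $B^n$, each with at most $s$ terms, such that every term of $\Phi_1$ conflicts with every term of $\Phi_0$. It* explains *a labeled point $(x,y)\in B^n\times B$ if $\Phi_y(x)=1$.*

Equivalently, we have a DNF $\Phi_1$ which implies a CNF $\bar\Phi_0$, and we observe only points at which the two agree.

**Example 2.2** Arrange $n=s^2$ variables in a square and let

$$\Phi_1=\bigvee_{i=1}^s\prod_{j=1}^s x_{ij},\qquad \Phi_0=\bigvee_{j=1}^s\prod_{i=1}^s\bar x_{ij}.$$

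A true point has a row of ones, and a false point has a column of zeros. Every term has degree $s$, all the terms of one class have a common point, and at most a fraction $2s2^{-s}$ of the cube is covered. The same row-or-column condition defines symmetric alternation in complexity theory [5, 16].

Another example is a $(k_1,k_0)$-convex partially defined function of [10] with at most $s$ prime implicants on each side, for any $k_1$ and $k_0$.

## 2.2 Data sets and learning

A *data set* is a list $x^1,\dots,x^m\in B^n$, possibly with repetitions. We identify its subsets with subsets of $[m]=\{1,\dots,m\}$. In set operations, a term stands for the set of positions which it covers. A pdt explains a labeling $y^1,\dots,y^m$ if it explains every pair $(x^i,y^i)$. It explains a probability distribution on $B^n\times B$ if it explains every labeled point of the support.

A learner is given $n$, $s$, numbers $\epsilon,\delta\in(0,1/2)$, and independent examples from an unknown distribution explained by an unknown pdt of size $s$. With probability at least $1-\delta$ it must output a function $h:B^n\to B$ with $Prob(h(x)\ne y)\le\epsilon$. Our time bounds apply both to finding $h$ and to evaluating it at a point.

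# 3 Regions of a Data Set

In this section we associate with a data set a family of subsets, called regions. The construction does not use the labels. It depends on $s$ and on a tolerance $\eta\in(0,1/2]$ through the following parameters:

$$\beta=\max\{4,\lceil\sqrt{\ln s}\,\rceil\},\qquad \theta=(2/3)^\beta,\qquad D_*=\lceil\ln(s/\eta)\rceil+2\beta+2,\qquad D_0=2^{12\beta}D_*,$$

$$\xi=\frac{\theta^2}{80D_0},\qquad M=\Big\lceil\frac{3^\beta}{\xi}\Big\rceil,\qquad \zeta=\frac{\xi^3}{4M},\qquad \kappa=\frac{\xi^7}{4},\qquad J=\Big\lceil\frac{3\beta^2}{\kappa}\Big\rceil.$$

The numbers $D_0$, $M$, $J$, $1/\zeta$ and $1/\kappa$ do not depend on $n$, and each is bounded by a fixed power of $2^{\sqrt{\log s}}\log(1/\eta)$. We put

$$K=\big(2^{\sqrt{\log s}}\log(1/\eta)\big)^{c_0},\qquad N=(2n+1)^J,\qquad I=\lceil2\zeta^{-2}\ln N\rceil,$$

where $c_0$ is a sufficiently large absolute constant.

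Let $S\subseteq[m]$ be nonempty, and let $\nu$ be the uniform distribution on $S$. Denote by $\mathcal P(S)$ the set of terms of degree at most $J$ which cover some point of $S$. Then $|\mathcal P(S)|\le N$. For a probability distribution $w$ on $\mathcal P(S)$ define

$$Y_w(i)=\sum_{\phi\in\mathcal P(S)}w(\phi)\frac{\phi(x^i)}{\nu(\phi)},\qquad Z_w=\{i\in S:Y_w(i)\le1+\xi\},\qquad U_w=S\setminus Z_w.$$

Thus $Y_w$ is the density, relative to $\nu$, of a position obtained by drawing a term from $w$ and then a position of $S$ covered by that term. In other words,

$$\mathbf E_{\phi\sim w}\,\nu(C\mid\phi)=\sum_{i\in C}\nu(i)Y_w(i)\qquad\text{for every }C\subseteq S.\tag{1}$$

The mean of $Y_w$ is 1, so $Z_w\neq\emptyset$.

The *tests* of $w$ are the following functions from $\mathcal P(S)$ to $[0,1]$:

$$f_0(\phi)=\nu(Z_w\mid\phi),\qquad f_{\phi'}(\phi)=\frac1M\min\Big\{M,\ \frac{\nu(Z_w\cap\phi\cap\phi')}{\nu(\phi)\nu(\phi')}\Big\}\quad(\phi'\in\mathcal P(S)).$$

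An *update* replaces $w$ by the distribution proportional to $w(\phi)(1+\zeta f(\phi))$, where $f$ is one of the tests of $w$. A distribution is *admissible* if it can be obtained from the uniform distribution on $\mathcal P(S)$ by at most $I$ updates.

**Definition 3.1** *The* successors *of $S$ are the nonempty sets of the form $Z_w$, $U_w$ or $Z_w\cap\phi$, where $w$ is admissible and $\phi\in\mathcal P(S)$. A* region *is a set obtained from $[m]$ by passing to a successor at most $J$ times.*

**Lemma 3.2** *A data set has at most $2^{K\log^2n}$ regions, and they can be listed in time $2^{K\log^2n}m^{O(1)}$.*

**Proof.** Each distribution has at most $N+1$ tests. Hence a set has at most $(N+2)^I$ admissible distributions and at most $(N+2)^{I+1}$ successors. The number of regions is therefore at most $(J+1)(N+2)^{(I+1)J}$. The logarithm of this number is $O(J^3\zeta^{-2}\log^2n)$.

An unnormalized weight is a product of at most $I$ rational numbers, each having $O(\log(mD_0))$ bits. So, once the sequence of updates is chosen, $Z_w$ can be computed exactly in time polynomial in $N$, $I$ and $m$. Both bounds follow if $c_0$ is large enough. □

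The next lemma shows that every distribution on terms is imitated by an admissible one. We shall apply it to a distribution on subterms of the unknown theory.

**Lemma 3.3** *For every distribution $\sigma$ on $\mathcal P(S)$ there is an admissible $w$ such that*

$$\mathbf E_\sigma f\le\mathbf E_wf+\zeta\qquad\text{for every test }f\text{ of }w.\tag{2}$$

**Proof.** Start with the uniform $w$, and update it by a test violating (2) as long as there is one. The relative entropy $\sum_\phi\sigma(\phi)\ln(\sigma(\phi)/w(\phi))$ is nonnegative, and initially it is at most $\ln N$. An update decreases it by

$$\mathbf E_\sigma\ln(1+\zeta f)-\ln(1+\zeta\,\mathbf E_wf)\ \ge\ \zeta\,\mathbf E_\sigma f-\frac{\zeta^2}{2}-\zeta\,\mathbf E_wf\ >\ \frac{\zeta^2}{2}.$$

Hence at most $I$ updates occur. □

# 4 Nearly Homogeneous Regions

We now show that some large region is almost missed by one of the two DNFs. Each term of the theory will be approximated by a subterm of low degree, and we shall make all the subterms of one class rare.

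The idea is as follows. Suppose that the subterms of two opposite terms are roughly independent. The variable in which the two terms conflict excludes one of the terms at every point covered by both subterms. Restricting the data to one subterm therefore lets us shrink the other. If the subterms are far from independent, Lemma 3.3 yields a useful split of the data instead.

The difficulty is that a restriction may turn a very rare subterm into a frequent one. We control this by weighting frequencies with a function that decays very slowly. For $D>0$ and $0<p\le1$ let

$$\psi_D(p)=\Big(\frac{D}{D+\ln(1/p)}\Big)^{\beta},\qquad a_D(p)=\frac{\beta}{D+\ln(1/p)},$$

and let $\psi_D(0)=0$. Note that $\psi_D(p)<2^{-\beta}$ if and only if $p<e^{-D}$.

**Lemma 4.1** *Let $D\ge2\beta+2$, $0<p\le1$ and $0\le\rho\le1/p$. Then:*

1. $\psi_D(\rho p)\le\psi_D(p)\big(1+2a_D(p)(\sqrt\rho-1)\big)$;
2. *if $\rho\le e^{2D}$, then* $\psi_D(\rho p)\le3^\beta\psi_D(p)$;
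3. $\psi_{D/2}(p)\le\psi_D(p)$*, and if $p<e^{-D}$, then* $\psi_{D/2}(p)\le\theta\,\psi_D(p)$.

**Proof.** Put $h(q)=\psi_D(q^2)$ and $t=D+2\ln(1/q)$. Then

$$h'(q)=\frac{2\beta h(q)}{qt},\qquad h''(q)=\frac{2\beta h(q)}{q^2t^2}(2\beta+2-t)\le0.$$

Since $h$ is continuous at 0, it is concave on $[0,1]$. The tangent at $q=\sqrt p$ gives the first statement.

For the second, we may assume $\rho>0$. The number $t'=D+\ln(1/(\rho p))$ is at least $D$, and so $D+\ln(1/p)\le t'+2D\le3t'$.

For the third, let $z=\ln(1/p)/D$. Then $\psi_{D/2}(p)/\psi_D(p)=((1+z)/(1+2z))^\beta$. This is at most 1, and it is at most $\theta$ when $z>1$. □

Fix a pdt of size $s$, and write $\Phi_j=\bigvee_{v\in V_j}T_v$ for $j=0,1$, with $V_0\cap V_1=\emptyset$. Two indices are *opposite* if one lies in $V_0$ and the other in $V_1$. For each opposite pair $u,v$ fix a variable in which $T_u$ and $T_v$ conflict. Let $\ell_{uv}$ be its literal in $T_u$, and let $\ell_{vu}=\bar\ell_{uv}$ be its literal in $T_v$.

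A *state* consists of a nonempty set $S\subseteq[m]$, a subterm $\phi_v$ of each $T_v$, and a number $D$. With $\nu$ uniform on $S$, let

$$p_v=\nu(\phi_v),\qquad F_j=\sum_{v\in V_j}\psi_D(p_v),\qquad A_j=\{v\in V_j:p_v\ge e^{-D}\}.$$

The *potential* of the state is $F_0F_1$. We call the state *balanced* if, for both $j=0$ and $j=1$,

$$F_j>0\qquad\text{and}\qquad\sum_{v\in A_j}\psi_D(p_v)\ge\theta F_j.$$

**Lemma 4.2** *Consider a balanced state with $D_*\le D\le D_0$ whose subterms have degree at most $J$. There is a state with the same $D$ such that:*

1. *its set $S'$ is a successor of $S$, and $|S'|\ge\kappa e^{-2D_0}|S|$;*
2. *each subterm has gained at most one literal;*
3. *its potential is at most $e^{-\kappa}F_0F_1$.*

**Proof.** An index with $p_v=0$ contributes nothing before or after the change, so we disregard such indices. For $v\in V_j$ put $\lambda_v=\psi_D(p_v)/F_j$ and $a_v=a_D(p_v)$. Let $A=A_0\cup A_1$. Then

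$$\sum_v\lambda_v=2,\qquad a_v\le\frac12\ \text{ for all }v,\qquad a_v\ge\frac1{2D}\ \text{ for }v\in A.\tag{3}$$

For a new state, whose quantities we mark with primes, let

$$G=\frac{F_0'}{F_0}+\frac{F_1'}{F_1}=\sum_v\lambda_v\frac{\psi_D(p_v')}{\psi_D(p_v)}.$$

The potential is multiplied by at most $(G/2)^2$. For the third statement it is therefore enough to achieve $G\le2-\kappa$.

Let $\sigma$ be the distribution on $A$ proportional to $\lambda$. As the state is balanced,

$$2\theta\sigma_u\le\lambda_u\le2\sigma_u\qquad(u\in A).\tag{4}$$

Below, $\mathbf E_u$ denotes expectation over $u\sim\sigma$. Apply Lemma 3.3 to the distribution of $\phi_u$. For the resulting $w$ write $Z=Z_w$ and $U=U_w$, and put

$$q=\nu(U),\qquad q'=\mathbf E_u\,\nu(U\mid\phi_u).$$

*Case 1: $|q'-q|\ge\xi^3/4$.* In this case both $Z$ and $U$ are nonempty. We keep the subterms and take one of these two sets as $S'$.

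The choice $S'=C$ multiplies $p_v$ by $\rho_v(C)=\nu(C\mid\phi_v)/\nu(C)$. Summing over $C\in\{Z,U\}$, we have

$$\sum_C\nu(C)\,2\big(\sqrt{\rho_v(C)}-1\big)=-\sum_C\Big(\sqrt{\nu(C\mid\phi_v)}-\sqrt{\nu(C)}\Big)^2\le-\frac14\big(\nu(U\mid\phi_v)-q\big)^2.$$

Let $G(C)$ be the corresponding value of $G$. Lemma 4.1(1), together with (3), (4) and Jensen's inequality, gives

$$\sum_C\nu(C)\big(2-G(C)\big)\ \ge\ \frac14\sum_{v\in A}\lambda_va_v\big(\nu(U\mid\phi_v)-q\big)^2\ \ge\ \frac{\theta}{4D}(q'-q)^2\ \ge\ 20\xi\cdot\frac{\xi^6}{16}\ \ge\ 4\kappa.$$

So $\nu(C)(2-G(C))\ge2\kappa$ for one of the two sets. Since $G(C)\ge0$ and $\nu(C)\le1$, this set satisfies $\nu(C)\ge\kappa$ and $G(C)\le2-2\kappa$.

*Case 2: $|q'-q|<\xi^3/4$.* We first show that $U$ is negligible. By (1), and by (2) for the test $f_0$,

$$(1+\xi)q\ \le\ \mathbf E_{\phi\sim w}\,\nu(U\mid\phi)\ \le\ q'+\zeta\ \le\ q+\xi^3/2.$$

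Hence $q\le\xi^2/2$ and $q'\le\xi^2$. Call $u\in A$ *good* if $\nu(Z\mid\phi_u)\ge1-\xi$. By Markov's inequality, $u$ is good with probability at least $1-\xi$.

Next we bound the correlations

$$r_{uv}=r_{vu}=\frac{\nu(Z\cap\phi_u\cap\phi_v)}{p_up_v}.$$

As $Y_w\le1+\xi$ on $Z$, equation (1) with $C=Z\cap\phi_v$ shows that $M\,\mathbf E_wf_{\phi_v}\le1+\xi$. By (2), for every $v$,

$$\mathbf E_u\min\{r_{uv},M\}\le1+\xi+M\zeta\le1+2\xi,\qquad\text{and so}\qquad Prob_u(r_{uv}>M)\le2/M.\tag{5}$$

For $u\in A$, let $\phi_v^u=\phi_v\ell_{vu}$ if $v$ is opposite to $u$, and let $\phi_v^u=\phi_v$ otherwise. This is again a subterm of $T_v$. For a good $u$ we consider the state with set $S'=Z\cap\phi_u$ and subterms $\phi_v^u$, and we denote its value of $G$ by $G(u)$. Since

$$\nu(S')\ge(1-\xi)e^{-D}\ge e^{-2D},$$

this state satisfies the first two statements of the lemma. It remains to choose $u$.

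If $r_{uv}\le M$, put

$$\hat r_{uv}=r_{uv},\qquad b_{uv}=\sqrt{\frac{\nu(Z\cap\phi_u\cap\phi_v^u)}{p_up_v}},\qquad\chi_{uv}=0.$$

Otherwise put $\hat r_{uv}=b_{uv}=0$ and $\chi_{uv}=1$. For all $u\in A$ define

$$H(u)=\sum_v\lambda_v\Big(1+2a_v\big((1+\xi)b_{uv}-1\big)+3^\beta\chi_{uv}\Big).$$

By (3), $H(u)\ge0$. Moreover, $G(u)\le H(u)$ for every good $u$, as we check term by term.

- If $\chi_{uv}=0$, then $\sqrt{p_v'/p_v}=b_{uv}/\sqrt{\nu(Z\mid\phi_u)}\le(1+\xi)b_{uv}$, and Lemma 4.1(1) applies.
- If $\chi_{uv}=1$, then we use $p_v'/p_v\le1/\nu(S')\le e^{2D}$, Lemma 4.1(2), and $1-2a_v\ge0$.

Now let $g_{uv}=\hat r_{uv}-2b_{uv}+1$. Since $b_{uv}^2\le\hat r_{uv}$, we have $g_{uv}\ge0$. If $u,v\in A$ are opposite, every point satisfies exactly one of $\ell_{uv}$ and $\ell_{vu}$. Consequently $b_{uv}^2+b_{vu}^2=\hat r_{uv}$, and

$$g_{uv}+g_{vu}=2\big(b_{uv}-\tfrac12\big)^2+2\big(b_{vu}-\tfrac12\big)^2+1\ \ge\ 1.$$

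This is the only step that uses the conflicts. With (3), (4) and the balance of the state, it yields

$$\sum_v\lambda_va_v\,\mathbf E_u\,g_{uv}\ \ge\ \frac1{4D}\sum_{u\in A_0}\sum_{v\in A_1}\lambda_u\lambda_v(g_{uv}+g_{vu})\ \ge\ \frac{\theta^2}{4D}\ \ge\ 20\xi.\tag{6}$$

Substitute $2(b_{uv}-1)=\hat r_{uv}-1-g_{uv}$ into $H(u)$. This gives

$$\mathbf E_uH(u)=2+\sum_v\lambda_va_v\,\mathbf E_u\big(\hat r_{uv}-1+2\xi b_{uv}-g_{uv}\big)+3^\beta\sum_v\lambda_v\,\mathbf E_u\,\chi_{uv}.$$

By (5), we have $\mathbf E_u\hat r_{uv}\le1+2\xi$, $\mathbf E_ub_{uv}\le\sqrt{1+2\xi}\le3/2$ and $3^\beta\,\mathbf E_u\chi_{uv}\le2\xi$. By (3), $\sum_v\lambda_va_v\le1$. Together with (6),

$$\mathbf E_uH(u)\le2+2\xi+3\xi-20\xi+4\xi=2-11\xi.$$

Since $H\ge0$ and $u$ is good with probability at least $1-\xi$, some good $u$ satisfies

$$G(u)\le H(u)\le\frac{2-11\xi}{1-\xi}\le2-9\xi\le2-\kappa.\qquad\square$$

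**Theorem 4.3** *Suppose that a labeling of a data set of $m$ points is explained by a pdt of size $s$. Then there is a region $S$ with $|S|\ge2^{-K}m$ in which all but at most $\eta|S|$ points have the same label.*

**Proof.** Start with $S=[m]$, empty subterms and $D=D_0$. The potential is at most $s^2$. As long as $F_0\ge2^{-\beta}$ and $F_1\ge2^{-\beta}$, perform one of two operations:

- if the state is balanced, apply Lemma 4.2;
- otherwise, replace $D$ by $D/2$.

By Lemma 4.1(3), the second operation increases neither $F_0$ nor $F_1$. On a side $j$ where balance fails, the indices in $A_j$ contribute less than $\theta F_j$, and the contribution of the other indices is multiplied by at most $\theta$. So this operation multiplies the potential by at most $2\theta\le\sqrt\theta\le e^{-\beta/5}$.

Before every operation the potential is at least $4^{-\beta}$. Up to that moment its natural logarithm has therefore decreased by at most

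$$2\ln s+\beta\ln4\le2\beta^2+\tfrac75\beta.$$

It follows inductively that the first operation is performed at most $(2\beta^2+\frac75\beta)/\kappa+1\le J$ times, and the second at most $10\beta+8\le12\beta$ times. In particular $D$ never falls below $D_*$ and no degree exceeds $J$, so Lemmas 4.1 and 4.2 apply throughout.

The process thus stops at a region $S$ with $|S|\ge(\kappa e^{-2D_0})^Jm\ge2^{-K}m$. At that point $F_j<2^{-\beta}$ for some $j$. Hence $p_v<e^{-D}\le\eta/s$ for every $v\in V_j$. Every point with label $j$ is covered by some $T_v$ with $v\in V_j$, and therefore by $\phi_v$. So at most $\eta|S|$ points of $S$ have label $j$. □

# 5 Probabilistic Properties

To obtain a learning algorithm, we cover the data by nearly homogeneous regions. The point to be classified is inserted into the data set before the regions are computed, as in the prediction strategies of [11]. We use the boosting theorem [17] in the following form.

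**Proposition 5.1** (**Schapire**) *Let $W$ be the graph of a Boolean function on a subset of $B^n$. Suppose that, for every distribution on $W$, an algorithm outputs with probability at least $4/5$ a hypothesis of error at most $1/4$. Then, for every distribution on $W$, error at most $\epsilon$ can be achieved with probability at least $1-\delta$. The number of examples and the time, including evaluation time, increase by a factor polynomial in $1/\epsilon$ and $\log(1/\delta)$.*

**Theorem 5.2** *There is an absolute constant $c$ such that the following holds with $K_s=2^{c\sqrt{\log s}}$. Every distribution on $B^n\times B$ explained by a pdt of size $s$ can be learned from*

$$2^{K_s}\log^2n\cdot Poly\big(\tfrac1\epsilon,\log\tfrac1\delta\big)$$

*random examples, in time*

$$2^{K_s\log^2n}\cdot Poly\big(\tfrac1\epsilon,\log\tfrac1\delta\big).$$

**Proof.** Let $\eta=1/200$, and let $K$ be as in Section 3. Consider the procedure in Figure 1. There, a region of $R$ means a region of the data set formed by the positions in $R$.

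Figure 1: Procedure **labeling by regions**

**Input:** Points $x^1,\dots,x^m$, a set of marked positions, and the labels at the marked positions

**Output:** A label for every position

**Algorithm:**

```
begin {main}
    R = [m]
    while |R| > ηm do
        among the regions S of R with |S| ≥ 2^(-K)|R| and the bits b,
            find the first pair (S,b) for which at most η|S|
            marked positions of S have a label different from b
        if there is no such pair, leave the loop
        assign b to all positions of S
        R = R \ S
    assign 0 to all positions of R
end {main}
```

The loop is executed at most $Q=\lceil2^K\ln(1/\eta)\rceil$ times. By Lemma 3.2, the procedure takes time $Q\,\Gamma\,m^{O(1)}$, where $\Gamma=2^{K\log^2n}$.

Fix a data set and a labeling explained by a pdt of size $s$, and mark each position independently with probability $1/2$. Whatever the marks are, every region examined belongs to one fixed family of at most $Q\Gamma^Q$ sets. For a set $S$ in this family and a bit $b$, let $E(S,b)$ consist of the positions of $S$ whose label differs from $b$.

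Put $t=\eta^22^{-K}m/2$. By Hoeffding's inequality, the number of marked positions in every $E(S,b)$ is within $t$ of $|E(S,b)|/2$, except with probability at most

$$4Q\,\Gamma^Q\exp(-2t^2/m)=4Q\,\Gamma^Q\exp(-\eta^44^{-K}m/2).$$

This is at most $\eta$ for a suitable $m=2^{O(K)}\log^2n$, which we now fix.

Suppose that all these estimates hold. Every region considered in the loop has $|S|\ge2^{-K}\eta m$, and so $t\le\eta|S|/2$. The region given by Theorem 4.3, with its majority label, has at most $\eta|S|/2+t\le\eta|S|$ marked errors. Thus the search always succeeds. Conversely, every accepted pair satisfies $|E(S,b)|\le2(\eta|S|+t)\le3\eta|S|$. The accepted sets are disjoint, and at most $\eta m$ positions remain at the end. Hence at most $4\eta m$ labels are wrong. Allowing for the exceptional event, the expected fraction of wrong labels is at most $5\eta$.

We now define a hypothesis $h$. Choose a uniformly random position $j\in[m]$. Fill the other positions with independent examples, and mark each of them with probability $1/2$. Let $h(x)$ be the label which the procedure assigns to position $j$ when $x$ is placed there unmarked.

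If $(x,y)$ is a fresh example, the completed list consists of $m$ independent examples. The marks are distributed as above, conditioned on the event that $j$ is unmarked. This event has probability $1/2$, so the expected error of $h$ is at most $10\eta=1/20$. By Markov's inequality, the error is at most $1/4$ with probability at least $4/5$.

This holds for every distribution explained by the pdt, and Proposition 5.1 completes the proof. □

**Corollary 5.3** *For fixed $\epsilon$ and $\delta$, distributions explained by pdts of polynomial size are learnable in time $\exp(2^{O(\sqrt{\log n})})$. Those explained by pdts of size $n^{o(\log n)}$ are learnable in time $2^{n^{o(1)}}$.*

In fact the classes need not be described by terms. It is enough that they consist of groups which can be told apart two at a time.

**Corollary 5.4** *Let $\mathcal H$ be a given family of at least two Boolean functions on $B^n$. Suppose that the true points in the support of a distribution are the union of sets $P_1,\dots,P_s$, and the false points are the union of sets $Q_1,\dots,Q_s$. Suppose also that, for all $i$ and $j$, some member of $\mathcal H$ or its complement equals 1 on $P_i$ and 0 on $Q_j$. Then the bounds of Theorem 5.2 hold with $n$ replaced by $|\mathcal H|$, counting an evaluation of a member of $\mathcal H$ as one step.*

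**Proof.** Use the values of the members of $\mathcal H$ as new variables. Let $z_{ij}$ be the literal separating $P_i$ from $Q_j$. Take the terms $\prod_jz_{ij}$ for the nonempty $P_i$, and the terms $\prod_i\bar z_{ij}$ for the nonempty $Q_j$. They form a pdt of size $s$ which explains the transformed distribution. □

**Remark 5.5** Suppose that $s$ positive terms cover the true points of the support, and $s$ negative terms cover its false points. Suppose that among the literals of each positive and each negative term, taken together, there are at most $d$ which no point of the support satisfies simultaneously. Those of these literals that belong to the positive term form a term separating the two groups. Corollary 5.4 therefore applies with $\mathcal H$ the family of all terms of degree at most $d$. For fixed accuracy the time is $\exp(2^{O(\sqrt{\log s})}d^2\log^2n)$. The learner need not know which combinations of literals are infeasible.

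# 6 Linear Separation of Partially Defined Theories

We now show that Corollary 5.3 cannot be obtained from a fixed set of features. We use the following result of [6].

**Proposition 6.1** (**Chattopadhyay, Mande**) *For infinitely many $L$ there is a function $f:B^L\times B^L\to B$ with the following properties.*

1. *The value $f(a,b)$ is computed by a decision list of $r=O(L)$ questions, each asking whether $a$ and $b$ agree on a prescribed set of coordinates.*
2. *Every real matrix which is positive where $f=1$ and negative where $f=0$ has rank $2^{\Omega(L^{1/4})}$.*

**Theorem 6.2** *For infinitely many $n$ the following holds. Suppose that $\pi:B^n\to\mathbb R^d$ is a map such that, for every pdt of size $n$, some affine function of $\pi(x)$ is positive when $\Phi_1(x)=1$ and negative when $\Phi_0(x)=1$. Then $d\ge2^{\Omega(n^{1/12})}$.*

**Proof.** Let $f$ be as in Proposition 6.1, and let $a_j$ and $b_j$ be the substrings compared by the $j$-th question. We fix a short list of hash functions by the argument of Newman [13]. For $t\in[2L+1]$ and $j\in[r]$, choose independent uniformly random maps $h_{tj}$ from the possible substrings to $[2r]$.

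Call $t$ *faithful* for $(a,b)$ if $h_{tj}(a_j)\ne h_{tj}(b_j)$ whenever $a_j\ne b_j$. Each $t$ is faithful with probability at least $1/2$. As there are $2^{2L}$ pairs $(a,b)$, we can fix the maps so that every pair has a faithful index.

Encode $b$ by the point $x(b)$ whose coordinate $x_{t,j,e}$, for $e\in[2r]$, equals 1 if and only if $h_{tj}(b_j)=e$. The number of variables is $n=2r^2(2L+1)=O(L^3)$. Given $a$, write $z_{tj}$ for the variable $x_{t,j,h_{tj}(a_j)}$. For $j\in[r+1]$ and $t\in[2L+1]$ let

$$T_{j,t}=\prod_{i<j}\bar z_{ti}\ \prod_{t'=1}^{2L+1}z_{t'j},$$

where the second product is omitted for $j=r+1$. Put $T_{j,t}$ in $\Phi_y$, where $y$ is the $j$-th output of the list, the default output being numbered $r+1$.

If $j<j'$, then $T_{j,t}$ and $T_{j',t'}$ conflict in $z_{t'j}$. There are at most $n$ terms in all, so we obtain a pdt of size $n$. If the list stops at $j$ on $(a,b)$ and $t$ is faithful, then $T_{j,t}$ covers $x(b)$. Hence this pdt explains $(x(b),f(a,b))$ for every $b$.

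For each $a$, take the affine function separating this pdt and evaluate it at the points $\pi(x(b))$. The resulting matrix has rank at most $d+1$ and the sign pattern of $f$. So $d+1\ge2^{\Omega(L^{1/4})}\ge2^{\Omega(n^{1/12})}$. □

**Remark 6.3** Taking for $\pi$ the list of all monomials of bounded degree, we see that some pdts of linear size require separating polynomials of degree $n^{\Omega(1)}$. A decision tree with $t$ leaves can be written as a decision list of terms of degree at most $\log t$ [2], and so has a separating polynomial of that degree. Hence every decision tree extending one of these pdts has size $2^{n^{\Omega(1)}}$.

# 7 Concluding Remarks

We have shown that one conflict between each positive and each negative pattern makes a theory of polynomial size learnable in time $2^{n^{o(1)}}$, under every distribution which it explains. The reason is structural. The unlabeled points determine a small family of regions, and every such theory is nearly constant on a large member of this family.

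We have not obtained a polynomial or quasi-polynomial algorithm. A polynomial one would in particular learn all decision trees of polynomial size. It could not be based on statistical queries, because pdts of size $n$ include all parities of $\lfloor\log n\rfloor$ variables [3]. We know of no obstacle to quasi-polynomial time.

The quantity $2^{O(\sqrt{\log s})}$ in our exponent comes from balancing two costs. One is the factor $3^\beta$ by which a restriction can increase the weight of a rare subterm. The other is the range $2^{O((\log s)/\beta)}$ through which $D$ must descend. A substantial improvement would need a better way of controlling the first.

Two other questions remain open. Can the learner output a pair of orthogonal DNFs within a comparable time bound? And does Theorem 5.2 remain true if opposite patterns are required only to have no common point in the support of the distribution, without a short reason as in Remark 5.5?
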